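# A Short Proof of Feature Purification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li showed that a two-layer ReLU network, trained by gradient descent on sparse coding data, becomes accurate but not robust, and that adversarial training makes it robust through a small change to its features. We give a short, self-contained proof for the same data, network and algorithms.

One gradient estimate controls all of clean training. One linearization controls adversarial training in both the $\ell_2$ and $\ell_\infty$ norms. We obtain clean accuracy at every late iterate and robustness at the last iterate of the fast gradient method (FGM), where the original proofs bound time averages. For an arbitrary attacker we prove the time-averaged guarantee and show that its last-iterate form is false.

# 1 Introduction

A network that generalizes well can often be fooled by a tiny change to its input. The standard remedy is *adversarial training* [4, 7], which trains on perturbed examples. Allen-Zhu and Li [1] explained both phenomena in a model where the features are learned from random initialization. After clean training, each useful neuron is a dictionary vector plus a small *dense mixture* of the other dictionary vectors. The mixture barely affects natural inputs, but an attacker can exploit it. Adversarial training removes this vulnerability while keeping the dictionary vector. They call this *feature purification*.

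Their proof is long, because it repeats its estimates for each training stage, each type of coordinate and each attack norm.

> **Question**
>
> *Can one estimate explain all of clean training, and one more explain adversarial training?*

**Our results.** We answer yes, and reprove the training theorems of [1] (its Theorems 5.1–5.4). Section 5.3 records three places where our statements differ from the printed ones. The savings are as follows.

| Task | In [1] | Here |
|---|---|---|
| Gradient bounds | Ten lemmas (C.5, C.8–C.11, C.14–C.18) | Lemma C.4 |
| Induction over time | Four sub-phases | One summation, then barriers |
| Accuracy and non-robustness | A new McDiarmid-type inequality and a Wasserstein central limit theorem | Variance and small-ball bounds for a sparse, noiseless network |
| Adversarial training | Four coupling lemmas and two growth lemmas (F.11–F.16) | Lemma F.1 and Cauchy–Schwarz |

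No result of [1] is used as a black box. We do not treat its kernel lower bound, which is a separate result.

## 1.1 Related Works

**Ideas taken from the original proof.** The overall plan is due to [1]. This includes the lottery at initialization, the comparison of neurons that share a feature, and the comparison points $\mu$ and $g$ below. It also includes the positive drift along the dense direction, the sign-flipping lower bound on the loss, and the linearization of FGM. Our contribution is the set of estimates that carries out this plan.

**Feature learning and robustness.** Sparse coding models have since been used to study contrastive learning [10] and adversarial pre-training [11]. Non-robustness of gradient descent is proved for clustered data in [6]. Clean and adversarial training are separated for patch data in [5]. These works concern other models or objectives, and we know of no second proof of the theorems of [1].

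**Optimization.** Approximate convexity was used to analyze adversarial training near initialization in [3]. Our passage from averages to the last iterate is the suffix-averaging argument of Shamir and Zhang [9].

# 2 Preliminaries

Asymptotics are in $d\to\infty$, and **$\tilde O$ hides factors $d^{o(1)}$**. *Negligible* means $d^{-\omega(1)}$. *With high probability* means with probability $1-O(d^{-5})$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\iota=\log\log\log d$.

**Sparse coding model.** An example is
$$x=\mathbf Mz+\xi,\qquad y=\operatorname{sign}\langle w^\star,z\rangle,$$
where $\mathbf M$ is a $d\times d$ orthogonal matrix and $|w_j^\star|=\Theta(1)$. Let $d^{\Omega(1)}\le k\le d^{0.499}$.

**Assumption 2.1.** *The $z_j$ are independent and symmetric, $|z_j|\in\{0\}\cup[k^{-1/2},1]$, and*
$$\mathbb Ez_j^2=\Theta(1/d),\qquad \Pr[|z_j|=1]=\Omega(1/d),\qquad \Pr[|z_j|=\Theta(k^{-1/2})]=\Omega(k/d).$$

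**Noise model.** The noise is $\xi=\xi'+\mathbf M\xi''$, with $z,\xi',\xi''$ independent. Here $\xi'\sim\mathcal N(0,\sigma_x^2\mathbf I/d)$ with $\sigma_x=O(1)$. The $\xi_j''$ are independent, with mean zero, variance $O(1/d)$ and $|\xi_j''|\le k^{-0.501}$. They need not be symmetric.

# 3 Warmup Intuitions

Take $\mathbf M=\mathbf I$. The negative gradient of the loss in the weight $w_{ij}$ is $\mathbb E[ra_ix_j]$, where $a_i$ is the slope of neuron $i$ and $r=\frac12(y-\tanh(f/2))$.

Since $x_j$ has mean zero, this expectation measures how $x_j$ influences the label $y$, the output $f$ and the slope $a_i$. The influence on the label has a fixed sign and drives learning. The influence on the output is small until the weights on feature $j$ are large. The influence on the slope nearly cancels, because the slope is an even function. These three facts hold throughout clean training, so one lemma suffices.

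# 4 Learner Network and Training

The network of [1] is
$$f(w;x)=\sum_{i=1}^m\phi_i(\langle w_i,x\rangle),\qquad \phi_i(p)=(p+\rho_i-b)_+-(-p+\rho_i-b)_+,$$
with independent $\rho_i\sim\mathcal N(0,\sigma^2)$. Expectations and error probabilities include $\rho$. With $\ell(p)=\log(1+e^{-p})$ and $\lambda=\iota/d$, the objective is
$$\mathbf{Obj}(w)=\mathbb E\,\ell(yf(w;x))+\mathbf R(w),\qquad \mathbf R(w)=\lambda\sum_i\left(\tfrac12\|w_i\|^2+\tfrac13\|w_i\|^3\right).$$

## 4.1 Clean Training

Start from independent $w_i^{(0)}\sim\mathcal N(0,\sigma_0^2\mathbf I)$. Run gradient descent with step $\eta$ on $N$ examples, drawing a fresh $\rho$ for each example at each step. For a small constant $c_b>0$, the bias is
$$b=\min\{b_0+c_b\eta t/d,\ b_*\},\qquad b_0=(1-2/\iota)\sigma_0\sqrt{2\log m},\qquad b_*=k^{-1/2-\nu}.$$
The smoothing is $\sigma=\Theta(b\iota^3/\sqrt{\log d})$ up to step $T_a=\Theta(d\sigma_0\log^{2.5}d/\eta)$, and $\sigma=\Theta(b\iota^3/\log d)$ afterwards. At step $T_a$ we have $b=\Theta(b_0\log^2d)$.

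For $\nu=10^{-4}$ this is the schedule of [1, Section 4.1], with an explicit choice of $b_0=\Theta(\sigma_0\sqrt{\log d})$.

## 4.2 Adversarial Training

An *attacker* $A$ maps $(f,x,y)$, possibly at random, to a point $\delta$ in an $\ell_2$ or $\ell_\infty$ ball $\mathcal B$ of radius $\tau$. After $T_f$ clean steps, we take $T_g$ more steps with every example perturbed by $A$.

*FGM* returns the $\delta\in\mathcal B$ minimizing $y\langle\nabla_x\mathbb E_\rho f,\delta\rangle$. It returns $0$ if this gradient has dual norm below $1/\mathrm{poly}(d)$.

The *error against $A$* is the probability that $x+A(f,x,y)$ is misclassified. The *robust error* is the probability that $x+\delta$ is misclassified for some $\delta\in\mathcal B$.

# 5 Statements of the Main Results

Fix constants $c_0\in(0,0.0008]$, $\nu\in(0,10^{-4}]$ and $C_0\ge2$, and put $c=8\nu$. For a large absolute constant $C$, assume
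$$m=d^{1+c_0},\quad \sigma_0=d^{-C_0},\quad N\ge d^C,\quad 0<\eta\le\min\{\sigma_0,d^{-C}\}.$$
Let $T_c=\Theta(d^{1.01}/\eta)$ and $T_c\le T_f\le d^{\log d}/\eta$. All results hold with high probability.

## 5.1 Clean Training and $\ell_2$ Robustness

**Theorem 5.1** (clean training). *For every $t\in[T_c,T_f]$, the weights $w=w^{(t)}$ satisfy the following.*

(a) *$\sum_i\langle w_i,w_i^{(0)}\rangle^2=o(1)\sum_i\|w_i\|^2\|w_i^{(0)}\|^2$ and $\sum_{i,l}\langle w_i,w_l\rangle^2=o(\|w\|^4)$.*

(b) *The clean error is $o(1)$.*

(c) *There is $\tau_0=\tilde O(\sqrt d/k^2)$ such that, for every $\tau\ge\tau_0$, the perturbation $-\tau y\mathbf Mw^\star/\|w^\star\|$ causes error $1-o(1)$.*

**Theorem 5.2** (learned features). *The initialization determines sets $\mathcal N_i$ of size $O(1)$ with the following property. For $t\in[T_c,T_f]$, write $w_i^{(t)}=\sum_j\alpha_{ij}w_j^\star\mathbf M_j$. Then $|\alpha_{ij}|=O(k^{1+3\nu}/d)$ for $j\notin\mathcal N_i$. Every $j$ has a neuron with $\mathcal N_i=\{j\}$ and $\alpha_{ij}\ge d^{-o(1)}$. Moreover,*
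$$\frac1{md}\sum_i\sum_{j\notin\mathcal N_i}(w_j^\star)^2\alpha_{ij}\ge d^{-c_0-o(1)}\,\frac kd .$$

**Theorem 5.3** (adversarial training). *Suppose $k^{5/2+2c}\le d$, which holds if $k\le d^{0.399}$. Let $A$ be any $\ell_2$ attacker of radius $\tau\le k^{-1/2-c}$, and let $T_g=\Theta(k^{2+c}/\eta)$.*

(a) *Averaged over the $T_g$ steps, the training error against $A$ is $o(1)$. So is the population error against $A$, if $A$ is $\mathrm{poly}(d)$-Lipschitz in the weights or if $N=\infty$.*

(b) *If $A$ is FGM, the population robust error is $o(1)$, both on average and at $t=T_f+T_g$. Hence so is the error against $A$.*

(c) *Throughout adversarial training, $\|w^{(t)}-w^{(T_f)}\|^2=o(\|w^{(T_f)}\|^2)$.*

## 5.2 $\ell_\infty$ Robustness and a Counterexample

**Theorem 5.4.** *Suppose all rows and columns of $\mathbf M$ have $\ell_1$ norm $d^{o(1)}$. Then the perturbation of Theorem 5.1(c) at $\tau_0$ has $\ell_\infty$ norm $\tilde O(k^{-2})$, while Theorem 5.3 holds for $\ell_\infty$ attackers of radius $\tau\le k^{-7/4-c}$.*

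**Proposition 5.5.** *Let $k=d^{0.36}$, $C_0\ge10$, $T_f=T_c$ and $N,1/\eta\le\mathrm{poly}(d)$. There is an $\ell_2$ attacker of radius $k^{-1/2-c}$, depending only on $f$ and $y$, against which the last iterate has error $1-o(1)$.*

## 5.3 Comparison with the Original Statements

Theorems 5.1–5.3 of [1] concern $k=d^{0.36}$ and $\nu=10^{-4}$. There $\tau_0\le k^{-0.61}$, which is below the radius $k^{-0.5-10c}$ claimed in [1]. Our statements differ from the printed ones in three places.

1. Theorem 5.3(a) of [1] is printed for the last iterate of an arbitrary attacker. Proposition 5.5 refutes that form. The version proved in [1, Theorem F.1] is a time average, as here.
2. For a general attacker, [1] assumes Lipschitz continuity in $x$. Under that assumption alone, we prove Theorem 5.3(a) only on the training set. The passage to the population in [1] invokes a net over the weights, and such an argument needs regularity in the weights, so we assume it explicitly. Parts (b) and (c) need no such hypothesis.
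3. Theorem 5.2 of [1] prints the average without the factors $(w_j^\star)^2=\Theta(1)$. Its Lemma E.2 controls the weighted sum, as we do.

# 6 Overview of the Training Process

**Winning the lottery.** For each feature, a few neurons start slightly above the bias. While the output is small they outrun the bias, and coordinates that started slightly below it hardly move. Afterwards, each bound we need is a barrier: near the bound, the velocity points inward.

**Accuracy and dense mixtures.** These bounds make $f$ close to a network $f^\circ$ with no input noise and $O(1)$ inputs per neuron. Variance bounds for $f^\circ$ show that the loss becomes $o(1)$ but stays above $d^{-o(1)}$. The remaining loss keeps pushing the winners along $\mathbf Mw^\star$.

**Purification.** Near the sparse part of the weights, the activation pattern is almost frozen. Adversarial training is therefore approximately online convex optimization.

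# 7 Conclusion

Feature purification follows from a leave-one-coordinate-out estimate and a frozen-activation estimate. It remains open whether Theorem 5.3(a) holds on the population, at finite $N$, for attackers with no regularity in the weights.

# Appendix: Complete Proofs

Sections A and B fix notation and treat the initialization. Section C controls the weights, Section D proves accuracy, and Section E proves non-robustness. Section F treats adversarial training, and Section G gives the counterexample. Section H contains the probability tools.

## A Notations and Warmups

We work in the basis $\operatorname{sign}(w_j^\star)\mathbf M_j$, so that $x=z+\xi$ and $w_j^\star>0$. Put $S=\langle w^\star,z\rangle$.

We set to zero any Gaussian noise coordinate of magnitude above $k^{-0.501}$. This changes population losses and gradients by $e^{-d^{\Omega(1)}}$. By Markov's inequality the same holds for the empirical ones. Now $\mathbb E\xi_j=0$, $|\xi_j|\le2k^{-0.501}$, and
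$$\mathbb E\langle v,x\rangle^2=O(\|v\|^2/d)\ \text{ for all }v,\qquad \Pr[z_j\ne0]=O(k/d).\tag{A.1}$$

**Parameters.** Let
$$\varepsilon=1/\iota,\qquad \Xi=m^{7\varepsilon},\qquad \theta=\Xi^{-2},\qquad \beta=k^{1+3\nu}/d.$$
Then $\Xi=d^{o(1)}$, and $m^\varepsilon$ exceeds every power of $\log d$. We use freely that each of the following is $d^{-\Omega(1)}$:
$$k^{-\nu},\quad k/\sqrt d,\quad k\beta,\quad \sqrt d\,\beta,\quad \beta/b_*,\quad 1/(\sqrt d\,b_*^2),\quad k^{-0.501}/b_*.$$

**Network gradient.** The function $\phi_i$ is odd and nondecreasing, with *kinks* at $\pm(b-\rho_i)$. Its slope $\phi_i'$ is even and takes values in $\{0,1,2\}$. A neuron is *silent* where its slope is $0$, and there its value is also $0$. Put
$$a_i=\phi_i'(\langle w_i,x\rangle),\qquad r=\frac y{1+e^{yf}}=\frac{y-\tanh(f/2)}2,\qquad G_{ij}=d\,\mathbb E[ra_ix_j].$$
Let $\hat{\mathbb E}$ denote the average over the training set and expectation over $\rho$. If $\delta_t$ denotes the perturbations used at adversarial step $t$, let
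$$J_t(w)=\hat{\mathbb E}\,\ell(yf(w;x+\delta_t))+\mathbf R(w).$$

**Lemma A.1** (sampling). *With high probability:*

(a) *Uniformly over $\|w\|\le d$ and $b,\sigma\in[\sigma_0,1]$, the operators $\hat{\mathbb E}$ and $\mathbb E$ agree to within $d^{-11}$ on the clean loss, its gradient, and $\max_{\delta\in\mathcal B}\ell(yf(w;x+\delta))$. Also, (A.1) holds for $\hat{\mathbb E}$.*

(b) *While $\|w\|\le d$, each step uses $\nabla\mathbf{Obj}$ (clean) or $\nabla J_t$ (adversarial) up to an error of norm $d^{-10}$, except for steps whose step sizes sum to at most $e^{-d}$.*

*Proof.* After averaging over $\rho$, the functions in (a) are bounded by $\mathrm{poly}(d)$ and are $\mathrm{poly}(d)$-Lipschitz in $(w,b,\sigma)$. For the gradient this holds because $\rho_i$ has density at most $1/\sigma$. Apply Hoeffding's inequality on a net of size $e^{O(md\log d)}$, and to $x_jx_l$ and $1_{z_j\ne0}$.

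Given the past, the fresh draws of $\rho$ cause an error above $d^{-11}$ with probability at most $e^{-d^2}$. All step sizes sum to at most $2d^{\log d}$, so Markov's inequality gives (b). ∎

If $\eta>e^{-d}$ there are no exceptional steps. Otherwise they move $w$ by $e^{-d}\mathrm{poly}(d)$ in total. This is below every margin used later, so we omit them.

We use time $s=ht$ with $h=\eta/d$, and write $\dot w=(w^{(t+1)}-w^{(t)})/h$. Clean training is then
$$\dot w_{ij}=G_{ij}-\iota(1+\|w_i\|)\,w_{ij}\pm d^{-9}.\tag{A.2}$$

## B Neuron Structure at Initialization

Define the *tickets* of neuron $i$, and the *players* and *winners* of feature $j$, by
$$\mathcal N_i=\{j:|w_{ij}^{(0)}|\ge(1-\varepsilon)b_0\},\qquad \mathcal P_j=\{i:j\in\mathcal N_i\},$$
$$\mathcal W_j=\{i:\mathcal N_i=\{j\},\ w_{ij}^{(0)}\ge(1+\varepsilon)b_0\}.$$
Write $w_i=g_i+v_i$, where $g_i$ is the restriction of $w_i$ to $\mathcal N_i$.

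**Lemma B.1.** *With high probability, for all $i$ and $j$,*
$$|\mathcal N_i|=O(1),\quad |\mathcal P_j|\le\Xi,\quad |\mathcal W_j|\ge m^\varepsilon,\quad |w_{ij}^{(0)}|=O(b_0),\quad \|w_i^{(0)}\|=\Theta(\sigma_0\sqrt d).$$

*Proof.* Since $(1-\varepsilon)(1-2\varepsilon)\ge1-3\varepsilon$, Gaussian tails give $\Pr[j\in\mathcal N_i]\le2m^{-1+6\varepsilon}$. Hence $\Pr[|\mathcal N_i|\ge q]\le d^{-(c_0-o(1))q}$. Since $(1+\varepsilon)(1-2\varepsilon)\le1-\varepsilon$, they also give $\Pr[i\in\mathcal W_j]\ge m^{-1+3\varepsilon/2}$. Chernoff and union bounds prove the first three claims. The last two are standard. ∎

## C Neuron Structure During Clean Training

**Theorem C.1.** *At every time $s\ge\theta$ of clean training, $b=b_*$ and*
$$|w_{ij}|\le\Xi\ \ (j\in\mathcal N_i),\qquad |w_{ij}|\le\beta\ \ (j\notin\mathcal N_i),\qquad w_{ij}\ge c_b\theta/2\ \ (i\in\mathcal W_j).$$
*If $\mathcal N_i=\emptyset$ and $s\ge\log^2d$, then $\|w_i\|_\infty\le d^{-8}$.*

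### C.1 Regular States

**Definition C.2.** A state is *regular* if $|w_{ij}|\le\Xi b/b_*$ for $j\in\mathcal N_i$, and
$$|w_{ij}|\le(1+\varepsilon^2)|w_{ij}^{(0)}|+\varepsilon^2\sigma_0+\beta b/b_*\quad\text{for }j\notin\mathcal N_i.$$

Put $\kappa=\sigma_0/b+\Xi/(\sqrt d\,b_*)$, which is $o(\varepsilon)$. In a regular state,
$$\|w_i\|=O(\kappa b\sqrt d),\qquad |w_{ij}\xi_j|=o(b),\qquad |w_{ij}|\le(1-\varepsilon/2)b\ \text{ for }j\notin\mathcal N_i.\tag{C.1}$$
Also $e^{-\Omega(\varepsilon b/\sigma)^2}\le\kappa^2$. Indeed, before $T_a$ the left side is below every power of $1/\log d$, while $\kappa\ge\log^{-3}d$. After $T_a$ the left side is negligible.

Let $I=\{i:z_j\ne0\text{ for some }j\in\mathcal N_i\}$. Let $\mathcal E$ be the event that $\|z\|_0=\Theta(k)$, $|\langle w^\star,x\rangle|\le\log^2d$, and, for all $i$,
$$|\rho_i|\le b/8,\qquad |\langle v_i,x\rangle|\le\|v_i\|_\infty\log^{1.5}d.$$

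**Lemma C.3** (sparse activation). *In a regular state after $T_a$, the event $\mathcal E$ fails with negligible probability. On $\mathcal E$ we have $|I|=\tilde O(k)$ and $\langle w_i,x\rangle=\langle g_i,z\rangle\pm o(b)$. Neurons outside $I$ are then silent, even if one coordinate of $x$ is shrunk towards zero.*

*Proof.* The probability bound follows from Bernstein's inequality and Gaussian tails. For the rest, use $|I|\le\Xi\|z\|_0$, (C.1), and $\|v_i\|_\infty\le b_0+\beta b/b_*=O(b/\log^2d)$. ∎

### C.2 The Gradient Lemma

Let $L_j=\sum_{l\in\mathcal P_j}|w_{lj}|$ and $L_j^+=\sum_{l\in\mathcal P_j}(w_{lj})_+$.

**Lemma C.4.** *There are constants $c_1,C_1>0$, depending only on the data model, such that in every regular state*
$$G_{ij}=\tilde G_{ij}\pm O(|w_{ij}|\kappa/\sigma),$$
*where:*

(a) *$|\tilde G_{ij}|\le C_1(1+L_j)$.*

(b) *If $j\notin\mathcal N_i$, then $|\tilde G_{ij}|=O((1+L_j)\kappa^2/\varepsilon^2)$.*

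(c) *If $w_{ij}\ge(1+\varepsilon/2)b$, then $\tilde G_{ij}\ge c_1-C_1L_j^+$.*

(d) *If $w_{ij}\ge2\sqrt k\,b$, then $G_{ij}=d\,\mathbb E[rx_j1_{z_j\ne0}]\pm O(\sqrt d\,\kappa^2/\varepsilon^2)$. The main term does not depend on $i$.*

*Proof.* A superscript $-$ means that $z_j$ and $\xi_j$ are set to zero. Then $G_{ij}=\mathsf{Label}-\mathsf{Output}+\mathsf{Slope}$, where
$$\mathsf{Label}=\tfrac d2\,\mathbb E[(y-y^-)a_ix_j],\qquad \mathsf{Output}=\tfrac d2\,\mathbb E\big[(\tanh\tfrac f2-\tanh\tfrac{f^-}2)a_ix_j\big],\qquad \mathsf{Slope}=d\,\mathbb E[r^-a_ix_j].$$
We take $\tilde G_{ij}=\mathsf{Label}-\mathsf{Output}$.

*The slope term.* Fix reals $U,u$. If $\phi_i'(U+u)\ne\phi_i'(U-u)$, then by evenness $|b-\rho_i|$ lies between $|U+u|$ and $|U-u|$. This interval has length $2\min\{|U|,|u|\}$ and right endpoint $|U|+|u|$. The density of $\rho_i$ is at most $1/\sigma$, and at most $\kappa/\sigma$ outside $(-b/2,b/2)$. So this event has probability
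$$O\!\left(\frac{\min\{|U|,|u|\}}\sigma\big(1_{|U|+|u|>b/2}+\kappa\big)\right)=O\!\left(\frac{|u|}\sigma\Big(\frac{|U|}b+\kappa\Big)\right).\tag{C.2}$$
If $|u|\le b/4$, the right side also bounds $\Pr[\phi_i'(U+u)\ne\phi_i'(U)]$, because $|U|+|u|>b/2$ then forces $|U|>b/4$.

Split the factor $x_j$ in $\mathsf{Slope}$ as $z_j+\xi_j$. For $z_j$, take $u=w_{ij}z_j$ and pair $z_j$ with $-z_j$. For $\xi_j$, take $u=w_{ij}\xi_j$ and subtract $r^-\phi_i'(U)\xi_j$, which has mean zero. In both cases $U=\langle w_i,x\rangle-u$ is independent of $u$, and $\mathbb E|U|=O(\kappa b)$ by (A.1) and (C.1). Since $|r^-|\le1$, (C.2) gives $|\mathsf{Slope}|=O(|w_{ij}|\kappa/\sigma)$.

*When the neuron fires.* Split $[d]\setminus\{j\}$ into halves $\Lambda_1,\Lambda_2$. Consider the three *bad events*
$$|\langle w_i,x_{\Lambda_1}\rangle|\ge\varepsilon b/9,\qquad |\langle w_i,x_{\Lambda_2}\rangle|\ge\varepsilon b/9,\qquad |\rho_i|\ge\varepsilon b/9.$$
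Each has probability $O(\kappa^2/\varepsilon^2)=o(1)$, by Chebyshev's inequality or the Gaussian tail. Each is independent of coordinate $j$ and of one entire half. If none occurs, then
$$a_i=0\ \text{ when }|w_{ij}x_j|\le(1-\varepsilon/3)b,\qquad a_i=1\ \text{ when }|w_{ij}x_j|\ge(1+\varepsilon/3)b.\tag{C.3}$$
In case (d) this says $a_i=1_{z_j\ne0}$. Since $\mathbb E|x_j|=O(d^{-1/2})$, part (d) follows. In case (b) it says that $a_i\ne0$ requires a bad event.

*The label term.* If $y\ne y^-$, then $z_j\ne0$ and $y=\operatorname{sign}z_j=\operatorname{sign}x_j$. Hence
$$\mathsf{Label}=(1\pm o(1))\,d\,\mathbb E[1_{y\ne y^-}a_i|z_j|].$$
By Lemma H.1(a), the randomness of either half alone gives $y\ne y^-$ with probability $O(|z_j|)$. So $\mathsf{Label}=O(1)$. In case (b), use for each bad event a half that is independent of it. This gives $\mathsf{Label}=O(\kappa^2/\varepsilon^2)$.

In case (c), condition on $|z_j|=1$, which has probability $\Omega(1/d)$. Then $a_i=1$ with probability $1-o(1)$ by (C.3). Also $y\ne y^-$ with probability at least $\frac12\Pr[|S^-|<w_j^\star]=\Omega(1)$, by Lemma H.1(b). So $\mathsf{Label}=\Omega(1)$.

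*The output term.* We have $f-f^-=x_j\sum_l\bar a_lw_{lj}$, where $\bar a_l\in[0,2]$ is an average slope. Neurons $l\notin\mathcal P_j$ contribute $o(1)$ to this sum. Before $T_a$ they contribute $\tilde O(m\sigma_0)$. After $T_a$ they contribute $\tilde O(k(b_0+\beta))$ on $\mathcal E$, by Lemma C.3.

Since $\tanh$ is increasing and Lipschitz, up to a negligible error we get
$$\mathsf{Output}\le O(L_j^+)+o(1),\qquad |\mathsf{Output}|\le O(1+L_j)\cdot d\,\mathbb E[a_ix_j^2].$$
The last factor is always $O(1)$, and is $O(\kappa^2/\varepsilon^2)$ in case (b). This proves (a)–(c). ∎

### C.3 Proof of Theorem C.1

Fix $c_b\le\min\{c_1/3,1/2\}$, and then a large constant $K$.

**Phase I: $s\le\theta$.** Let $n=b_0+c_bs\le\theta$, so that $b=\min\{n,b_*\}$. We prove by induction that

1. $|w_{ij}|\le E_{ij}(s):=(1+\varepsilon^2)|w_{ij}^{(0)}|+\varepsilon^2\sigma_0+\beta s$ for $j\notin\mathcal N_i$;
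2. $|w_{ij}|\le Kn$ for $j\in\mathcal N_i$;
3. $w_{ij}\ge(1+\varepsilon/2)n$ for $i\in\mathcal W_j$.

These hold initially. They imply regularity, and $L_j\le\Xi K\theta=o(1)$. With sums over the steps up to time $s$, the schedule satisfies
$$\frac{n\kappa}\sigma=o(1),\qquad \sum\frac{h\kappa}\sigma=O(\varepsilon^3),\qquad \sum\frac{h\kappa^2}{\varepsilon^2}=o(\varepsilon^2\sigma_0+\beta s).\tag{C.4}$$

To check (C.4), treat the two terms of $\kappa$ separately.

- The term $\Xi/(\sqrt d\,b_*)$ contributes $\tilde O(1/(\sqrt d\,b_*^2))$ to the first two expressions, since $n/b$ and $\sum h/b$ are $O(1/b_*)$. It contributes $\tilde O(s/(db_*^2))=o(\beta s)$ to the third.
- For the term $\sigma_0/b$, the sum of $h/b^2$ from the time when $b=b'$ onwards is $O(1/b'+1/b_*^2)$. So this term contributes $O(\iota^{-3})$ to the first two expressions before $T_a$, and $O(\log^{-1.5}d)$ after $T_a$. It contributes $O(\sigma_0/(\varepsilon^2\sqrt{\log d}))$ to the third.

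Weight decay only shrinks a coordinate. For $j\notin\mathcal N_i$, summing (A.2) with Lemma C.4(b) and (C.4) therefore gives
$$|w_{ij}|\le|w_{ij}^{(0)}|+O(\varepsilon^3)E_{ij}(s)+o(\varepsilon^2\sigma_0+\beta s)\le E_{ij}(s).$$
For $j\in\mathcal N_i$, part (a) gives $|\dot w_{ij}|\le C_1+o(1)\le Kc_b$. For a winner, part (c) gives $\dot w_{ij}\ge c_1-o(1)\ge2c_b$. This completes the induction.

**Phase II: $s\ge\theta$.** Now $b=b_*$. The quantities $\kappa/\sigma$, $\sqrt d\,\kappa^2$ and $\kappa^2/\beta$ are all $d^{-\Omega(1)}$. We maintain the three bounds of the theorem, together with
$$w_{lj}-w_{ij}\le2K\theta\qquad(i\in\mathcal W_j,\ l\in\mathcal P_j).\tag{C.5}$$
All four hold at $s=\theta$. They imply regularity and $L_j\le\Xi^2$. One step changes a coordinate by $o(\beta)$, so it suffices to check that the velocity points inward near each bound.

- If $j\in\mathcal N_i$ and $|w_{ij}|\ge\Xi/2$, then $|G_{ij}|=O(\Xi^2)$ by (a). The decay is at least $\iota\Xi^2/4$.
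- If $j\notin\mathcal N_i$ and $|w_{ij}|\ge\beta/2$, then $|G_{ij}|=o(\beta)$ by (b). The decay is at least $\iota\beta/2$.
- If $i\in\mathcal W_j$ and $w_{ij}\le c_b\theta$, then (C.5) gives $L_j^+=O(\Xi\theta)=o(1)$. So $\dot w_{ij}\ge c_1-o(1)$ by (c).
- If $w_{lj}-w_{ij}\ge K\theta$ in (C.5), both weights exceed $2\sqrt k\,b=2k^{-\nu}$. By (d), $|G_{lj}-G_{ij}|\le d^{-\Omega(1)}$. Since $\|w_l\|\ge w_{lj}$ and $\|w_i\|\le w_{ij}+\sqrt d\,\beta$, the decay of $w_{lj}$ exceeds that of $w_{ij}$ by at least $K\theta-\Xi\sqrt d\,\beta$. So the difference decreases.

Finally, a neuron with $\mathcal N_i=\emptyset$ is silent on $\mathcal E$. Its $G_{ij}$ are negligible, so (A.2) gives the last claim. ∎

For $t\ge T_c$, since at most $\Xi d$ neurons have tickets, we get
$$\|w\|^2=\Omega(d\theta^2),\qquad \|w-g\|^2=\tilde O(d^2\beta^2)=\tilde O(k^{2+6\nu}).\tag{C.6}$$

*Proof of Theorem 5.1(a).* A neuron with tickets has
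$$|\langle w_i,w_i^{(0)}\rangle|\le\tilde O(\sigma_0)+\sqrt d\,\beta\|w_i^{(0)}\|\le d^{-\Omega(1)}\sigma_0\sqrt d.$$
The other neurons have norm at most $d^{-7}$. With (C.6), this gives the first claim.

The rows and columns of $g$ have $\ell_1$ norm $\tilde O(1)$. So $\|w\|_{\rm op}\le\tilde O(1)+\|w-g\|=o(\|w\|)$. Now use $\sum_{i,l}\langle w_i,w_l\rangle^2\le\|w\|_{\rm op}^2\|w\|^2$. ∎

## D Clean Accuracy

In Sections D and E we have $s\ge\theta$. Define the sparse, noiseless network
$$f^\circ=\sum_i\phi_i(\langle g_i,z\rangle).$$
For each $\rho$ it is odd in $z$ and $2\Xi^2$-Lipschitz in each $z_j$. Say that neuron $i$ *crosses* if one of its kinks lies between $\langle w_i,x\rangle$ and $\langle g_i,z\rangle$.

**Lemma D.1** (coupling). *For every $z$ and $i$,*
$$\Pr[\mathcal E,\ i\text{ crosses}\mid z]=\tilde O\big(1/(b\sqrt d)\big),\qquad \mathbb E\big[|f-f^\circ|1_{\mathcal E}\mid z\big]=\tilde O(k/\sqrt d).$$
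*The second bound also holds for $f(g;x)$ in place of $f$.*

*Proof.* On $\mathcal E$, the two arguments of $\phi_i$ differ by at most $\beta\log^{1.5}d+|\langle g_i,\xi\rangle|$. This bound is independent of $(z,\rho)$ and has mean $\tilde O(d^{-1/2})$. Each kink has density $\tilde O(1/b)$. Only the $\tilde O(k)$ neurons in $I$ contribute to $f-f^\circ$. The same argument applies with $v_i=0$. ∎

*Proof of Theorem 5.1(b).* Let $\mu_i=(\log^2d)\,w_j^\star e_j/|\mathcal W_j|$ for $i\in\mathcal W_j$, and let $\mu_i=0$ for all other neurons. Then $\mathbf R(\mu)=O(\iota m^{-\varepsilon}\log^4d)=O(\log^{-2}d)$, and $\|w-\mu\|^2=\tilde O(d)$.

The tangent to the network at $w$, evaluated at $\mu$, is
$$f+\langle\nabla_wf,\mu-w\rangle=\sum_ia_i\langle\mu_i,x\rangle+\sum_i\psi_i(\langle w_i,x\rangle),\qquad \psi_i(p)=\phi_i(p)-p\,\phi_i'(p).$$
We claim that it is within $d^{-\Omega(1)}$ of $S\log^2d$ in $L^1$. The complement of $\mathcal E$ contributes negligibly.

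On $\mathcal E$, each $i\in\mathcal W_j$ has $a_i=1_{z_j\ne0}$. So the first sum is $(\log^2d)(S+\sum_{j:z_j\ne0}w_j^\star\xi_j)$. Its noise part has $L^1$ norm $\tilde O(k/\sqrt d)$.

For $|\rho_i|\le b/8$, the function $\psi_i$ is odd, has size $O(b)$, and is constant between kinks. By Lemma D.1, the second sum is within $\tilde O(k/\sqrt d)$ in $L^1$ of $B=\sum_i\psi_i(\langle g_i,z\rangle)$. Given such a $\rho$, the variable $B$ has mean zero. Resampling $z_j$ changes it by $O(\Xi b)$, and only with probability $O(k/d)$. By Efron–Stein (Section H), its variance is $O(k\Xi^2b^2)=\tilde O(k^{-2\nu})$. This proves the claim.

Lemma H.1(a) gives $\mathbb E\,\ell(|S|\log^2d)=O(\log^{-2}d)$. By convexity of $\ell$ and $\mathbf R$, it follows that
$$\mathbf{Obj}(w)+\langle\nabla\mathbf{Obj}(w),\mu-w\rangle\le O(\log^{-2}d).$$
So whenever $\mathbf{Obj}\ge1/\log d$, we have $\|\nabla\mathbf{Obj}\|^2\ge\mathbf{Obj}/\tilde O(d)$.

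The gradient is $\mathrm{poly}(d)$-Lipschitz. A step from such a point therefore lowers $\mathbf{Obj}$ by at least $\frac\eta2\|\nabla\mathbf{Obj}\|^2$, and no step raises it by more than $\eta\,\mathrm{poly}(d)$. At $s=\theta$ we have $\mathbf{Obj}\le\mathrm{poly}(d)$. Hence, after $\tilde O(d)/\eta\le T_c$ steps, $\mathbf{Obj}\le2/\log d$ at every iterate. The clean error is at most $\mathbf{Obj}/\log2$. ∎

By Lemma D.1 and $\mathbf R(g)\le\mathbf R(w)$, we also have
$$\mathbf{Obj}(g)=o(1)\qquad\text{for }t\ge T_c.\tag{D.1}$$

## E Non-Robustness of Clean Training

Let $Z_i=\langle w_i,w^\star\rangle$.

**Lemma E.1** (dense mixtures). *For $t\ge T_c$, every winner has $Z_i\ge k\Xi^{-13}$. Every neuron has $Z_i\ge-Z_-$, where $Z_-=\tilde O(k^2/\sqrt d)\le k\,d^{-\Omega(1)}$.*

*Proof.* Let $r^\circ$ and $a_i^\circ$ be the residual and slopes of $f^\circ$. On $\mathcal E$ we have $a_i=a_i^\circ=0$ unless $i\in I$, which has probability $O(k/d)$. Lemma D.1 therefore gives
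$$d\,\mathbb E[ra_i\langle w^\star,x\rangle]=d\,\mathbb E[r^\circ a_i^\circ\langle w^\star,x\rangle]\pm\tilde O(k^2/\sqrt d).$$
Now $r^\circ a_i^\circ$ is independent of $\xi$, and $r^\circ$ has the sign of $S$. Thus
$$\dot Z_i=d\,\mathbb E[a_i^\circ|r^\circ S|]-\iota(1+\|w_i\|)Z_i\pm\tilde O(k^2/\sqrt d).\tag{E.1}$$
The decay rate lies in $[1,\Xi^2]$, so the initial value is forgotten by time $T_c$. The first term is nonnegative, which proves the second claim. For the first claim, it suffices to show that this term is $\Omega(k\Xi^{-10})$ when $i\in\mathcal W_j$.

Condition on $\rho$ with $|\rho_i|\le b/8$, and on $z_j$ with $|z_j|=\Theta(k^{-1/2})$. These conditions have probability $\Omega(k/d)$ and force $a_i^\circ=1$. Let $\alpha=\Xi^{-5}$. Choose a set $\Lambda\not\ni j$ of $\lceil\alpha^2d\rceil$ coordinates, and let $\tilde z$ be $z$ with the signs in $\Lambda$ reversed. It has the same conditional law as $z$.

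By Lemma H.1, there is a constant $c'>0$ such that, with probability $\Omega(\alpha)$,
$$\Big|\sum_{l\in\Lambda}w_l^\star z_l\Big|\ge3c'\alpha\qquad\text{and}\qquad\Big|\sum_{l\notin\Lambda\cup\{j\}}w_l^\star z_l\Big|\le c'\alpha.$$
Then $S(z)$ and $S(\tilde z)$ have opposite signs, and both have magnitude at least $c'\alpha$.

Efron–Stein on the coordinates in $\Lambda$ gives $\mathbb E(f^\circ(z)-f^\circ(\tilde z))^2=O(\Xi^4\alpha^2)=o(\alpha)$. So, still with probability $\Omega(\alpha)$, the two outputs also differ by at most $1$. One of the two points then has $yf^\circ\le1/2$, and hence $|r^\circ|\ge1/3$. The conditional mean of $|r^\circ S|$ is therefore $\Omega(\alpha^2)=\Omega(\Xi^{-10})$. ∎

*Proof of Theorem 5.2.* The coefficient bounds are Theorem C.1. The double sum equals $\sum_iZ_i\pm\tilde O(d)$. There are at least $d$ winners and at most $\Xi d$ neurons with tickets. The other neurons have $|Z_i|=O(d^{-7})$. By Lemma E.1, the sum is at least $kd^{1-o(1)}$. ∎

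*Proof of Theorem 5.1(c).* Let $\gamma\ge\Xi^{17}/k^2$. By oddness,
$$yf(w;x-\gamma yw^\star)=\sum_i\phi_i\big(y\langle w_i,x\rangle-\gamma Z_i\big).$$
Work on $\mathcal E$, where $\phi_i$ has slope $1$ outside $[-9b/8,9b/8]$. A winner's term drops by at least $\gamma Z_i/2$ if $|\langle w_i,x\rangle|\ge4b$ or if $\gamma Z_i\ge5b$. No term rises by more than $\gamma\max\{-Z_i,0\}$.

- If $\gamma Z_-\le b/2$, only the $\tilde O(k)$ terms in $I$ can rise. At least $\|z\|_0=\Omega(k)$ winners satisfy the first condition.
- If $\gamma Z_->b/2$, all winners satisfy the second condition, and there are at least $d$ of them. The total rise is $\tilde O(d)\gamma Z_-$.

In both cases the margin falls by $\Omega(\gamma k^2\Xi^{-13})=\Omega(\Xi^4)$. Efron–Stein gives $\mathbb E(f^\circ)^2=O(\Xi^4)$, so by Lemma D.1, $|f(w;x)|\le\Xi^3$ with probability $1-o(1)$. Thus the perturbed margin is below $-1$ with probability $1-o(1)$. Take $\tau_0=\Xi^{17}\|w^\star\|/k^2$. ∎

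This also proves the first claim of Theorem 5.4, since there $\|\mathbf Mw^\star\|_\infty=\tilde O(1)$.

## F Adversarial Training

Fix $g$ at its value at step $T_f$. Let
$$H=\eta T_g=\Theta(k^{2+c}),\qquad \bar\tau=\sqrt d\,k^{-7/4-c},\qquad D=k^{5/4+3\nu}/\sqrt d\le1,\qquad \zeta=k^{-\nu}.$$
In our basis, the balls of Theorems 5.3 and 5.4 both satisfy
$$\|\delta\|\le\bar\tau,\qquad \|\delta_\Lambda\|=\tilde O(k^{-1/2-c})\ \text{ whenever }|\Lambda|\le k.\tag{F.1}$$
For the $\ell_2$ ball the first bound uses $k^{5/2}\le d$. We can therefore treat both norms together. We will stay in the region
$$\mathcal U=\{w:\ \|w-g\|^2\le H,\ \ \|w_i-g_i\|\le D\text{ for all }i\}.$$
By (F.1) and $\bar\tau D=k^{-1/2-5\nu}$, we have $|\langle g_i,\delta\rangle|+\bar\tau\|w_i-g_i\|=o(b)$ for $w\in\mathcal U$ and $\delta\in\mathcal B$.

### F.1 Robust Coupling

For $w,u\in\mathcal U$ and $\delta,\delta'\in\mathcal B$, put
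$$p_i=\langle g_i,x\rangle,\qquad q_i=\langle w_i,x+\delta\rangle,\qquad q_i'=\langle u_i,x+\delta'\rangle.$$
Define the tangent network $T$ and the frozen network $F$ by
$$T=\sum_i\big[\phi_i(q_i)+\phi_i'(q_i)(q_i'-q_i)\big],$$
$$F(u,\delta')=f(g;x)+\langle V(u),x+\delta'\rangle,\qquad V(u)=\sum_i\phi_i'(p_i)(u_i-g_i).$$

**Lemma F.1.** *For all $w,u\in\mathcal U$, we have $\hat{\mathbb E}\sup_{\delta,\delta'}|T-F(u,\delta')|\le\zeta$. In particular, $\hat{\mathbb E}\sup_\delta|f(u;x+\delta)-F(u,\delta)|\le\zeta$.*

*Proof.* At negligible cost, assume all $|\rho_i|\le b/8$. Set
$$X_i=|\langle w_i-g_i,x\rangle|+|\langle u_i-g_i,x\rangle|,\qquad Y_i=|\langle g_i,\delta\rangle|+|\langle g_i,\delta'\rangle|,$$
$$Q_i=X_i+\bar\tau(\|w_i-g_i\|+\|u_i-g_i\|).$$
Then $|q_i-p_i|+|q_i'-p_i|\le Q_i+Y_i=X_i+o(b)$.

The $i$-th term of $F$ is within $2Y_i$ of the tangent line to $\phi_i$ at $p_i$, evaluated at $q_i'$. The tangent lines at $p_i$ and $q_i$ coincide unless a kink lies between these points. In that case they differ at $q_i'$ by $O(Q_i+Y_i)$. So neuron $i$ contributes an error of at most
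$$O\big(Y_i+Q_i\cdot1[\text{a kink is within }2Q_i\text{ of }p_i]\big).$$
The second term does not depend on $\delta$ or $\delta'$, and its mean over $\rho_i$ is $O(Q_i^2/\sigma)$.

We use this bound for $i\in I$. Those neurons have $\tilde O(\|z\|_0)$ tickets in total, so (F.1) gives
$$\sup_{\delta,\delta'}\sum_{i\in I}Y_i\le\tilde O(k^{-c})\,(1+\|z\|_0/k).$$

For $i\notin I$ we have $p_i=o(b)$, so its term in $F$ is zero. Its term in $T$ is zero unless $X_i\ge b/2$, and is therefore $O(X_i^2/b)$.

By (A.1), the total expected error is
$$\tilde O\Big(k^{-c}+\frac H{db}+\frac kd\cdot\frac{\bar\tau^2H}b\Big)=\tilde O(k^{\nu-c})\le\zeta.$$
For the last claim, take $w=u$ and $\delta=\delta'$. ∎

### F.2 Robust Convergence

*Proof of Theorem 5.3(a) and (c), for both norms.* We show by induction that $w^{(t)}\in\mathcal U$. This holds at $T_f$ by Theorem C.1 and (C.6).

*Single neurons.* If $|\rho_i|\le b/8$, neuron $i$ can fire on a perturbed input only when $|\langle w_i,x\rangle|\ge b/2$. By Chebyshev's inequality, it fires with probability $P=\tilde O(1/(db^2))$. Testing against a unit vector and using Cauchy–Schwarz with (A.1), we get
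$$\big\|\hat{\mathbb E}[ra_i(x+\delta_t)]\big\|=O\big(\sqrt{P/d}+\bar\tau P\big)=\tilde O\Big(\frac1{db}+\frac{\bar\tau}{db^2}\Big).\tag{F.2}$$
Weight decay and sampling error are smaller. Multiplying by $H$ bounds the total movement by $\tilde O(k^{5/4+2\nu}/\sqrt d)=o(D)$. The initial distance from $g_i$ is at most $\sqrt d\,\beta=o(D)$.

*All neurons.* For $u\in\mathcal U$, convexity of $\ell$ and $\mathbf R$, together with Lemma F.1 at $\delta=\delta'=\delta_t$, gives
$$J_t(w^{(t)})+\langle\nabla J_t(w^{(t)}),u-w^{(t)}\rangle\le\hat{\mathbb E}\,\ell(yT)+\mathbf R(u)\le J_t(u)+2\zeta.$$
Expanding the square and using Lemma A.1(b), we get
$$\|w^{(t+1)}-u\|^2\le\|w^{(t)}-u\|^2+2\eta\big(J_t(u)-J_t(w^{(t)})+3\zeta\big).\tag{F.3}$$

Take $u=g$. Since $F(g,\delta)=f(g;x)$, (D.1) and Lemmas A.1 and F.1 give $J_t(g)=o(1)$. Also $\|w^{(T_f)}-g\|^2=o(H)$ by (C.6). Summing (F.3) yields
$$\|w^{(t+1)}-g\|^2+2\eta\sum_{t'=T_f}^tJ_{t'}(w^{(t')})=o(H).$$
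This completes the induction. It proves (c), because $H=o(d\theta^2)$. It also shows that the average of $J_t(w^{(t)})$ is $o(1)$, which is (a) on the training set and for $N=\infty$.

If $A$ is Lipschitz in the weights, so is the loss against $A$. The net in Lemma A.1 then transfers the bound to the population. The coins of $A$ are treated as part of the example or, if they are redrawn at each step, in the same way as $\rho$. ∎

### F.3 The Fast Gradient Method

*Proof of Theorem 5.3(b), for both norms.* Let
$$\Phi(u)=\hat{\mathbb E}\max_{\delta\in\mathcal B}\ell(yf(u;x+\delta))+\mathbf R(u),\qquad \|v\|_*=\max_{\delta\in\mathcal B}\langle v,\delta\rangle.$$
Clearly $J_t\le\Phi$. We first show that equality nearly holds at $w=w^{(t)}$.

Apply Lemma F.1 with $u=w$ and $\delta=0$. Then $T-F$ is affine in $\delta'$, with linear part $\nabla_xf-V$. Since $\mathcal B$ is symmetric, $\hat{\mathbb E}\|\nabla_xf-V\|_*\le\zeta$. The $\rho_i$ are independent, and $\phi_i'(p_i)\ne0$ with probability $O(k/d)$. Hence
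$$\hat{\mathbb E}\|V-\mathbb E_\rho V\|_*^2\le\bar\tau^2\cdot O(kH/d)=O(k^{-1/2-c}).$$
Together these give $\hat{\mathbb E}\|\mathbb E_\rho\nabla_xf-V\|_*=O(\zeta)$.

FGM minimizes the affine function $yF(w,\cdot)$ up to an error of $2\|\mathbb E_\rho\nabla_xf-V\|_*+\tau$, where $\tau$ covers the case of a tiny gradient. By Lemma F.1,
$$J_t(w^{(t)})\ge\Phi(w^{(t)})-O(\zeta).$$
So (F.3) holds with $\Phi$ in place of $J_t$ and $O(\zeta)$ in place of $3\zeta$.

We now follow [9]. Let $t_*=T_f+T_g$, and let $\Phi_n$ be the average of $\Phi(w^{(t)})$ over $t_*-n\le t<t_*$. We know that $\Phi_{T_g}=o(1)$. Sum (F.3) over the last $n+1$ steps with $u=w^{(t_*-n-1)}$. This gives $\Phi_{n+1}\le\Phi(u)+O(\zeta)$, and therefore
$$n\Phi_n=(n+1)\Phi_{n+1}-\Phi(u)\le n\Phi_{n+1}+O(\zeta).$$
For $n_0=\lceil T_gd^{-C/2}\rceil$, it follows that $\Phi_{n_0}\le\Phi_{T_g}+O(\zeta\log d)=o(1)$.

During the last $n_0$ steps, $\Phi$ changes by at most $\eta n_0\,\mathrm{poly}(d)=o(1)$. So $\Phi(w^{(t_*)})=o(1)$. By Lemma A.1(a), the population robust error of any iterate is at most $(\Phi+d^{-11})/\log2$. This completes the proofs of Theorems 5.3 and 5.4. ∎

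## G The Last Iterate for an Arbitrary Attacker

This section is not used in the proofs above. The attacker reads the time from the decay of the silent neurons and waits until the end.

*Proof of Proposition 5.5.* Up to $T_a$ we have $|f|=\tilde O(md\sigma_0)\le d^{-7}$. So, up to an error $O(\eta d^{-6})$ per step, every neuron follows the deterministic recursion
$$w_i\leftarrow w_i+\tfrac\eta2\,\mathbb E[y\phi_i'(\langle w_i,x\rangle)x].$$
By (A.1), one step is $(1+O(h/\sigma))$-Lipschitz. Since $\sum_{t\le T_a}h/\sigma=o(\log d)$, the $T_a$-step map $\Gamma$ is $d^{o(1)}$-Lipschitz, and $\|w_i^{(T_a)}-\Gamma(w_i^{(0)})\|\le\sigma_0d^{-4}$.

Gaussian concentration gives $\|w_i^{(T_a)}\|=R\pm\tilde O(\sigma_0)$ for all $i$, with $R$ deterministic. The sums in Phase I show that each $v_i$ has moved by $o(\sigma_0\sqrt d)$, so $R=\Theta(\sigma_0\sqrt d)$.

With high probability, a neuron without tickets never fires on a training example after $T_a$, even a perturbed one. To see this, apply Bernstein's inequality as in Lemma C.3 to $\Gamma(w_i^{(0)})$, which is independent of the data. Take a union bound over the polynomially many examples and draws of $\rho$, and note that a silent neuron only shrinks.

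These neurons form a majority. So the median neuron norm at step $t$ is
$$R\,(1-\eta\lambda)^{t-T_a}\,\big(1\pm\tilde O(d^{-1/2})\big),$$
which determines $\eta t$ to within $\tilde O(\sqrt d)$. Let $A$ output $\delta_0=-k^{-1/2-c}yw^\star/\|w^\star\|$ if this estimate exceeds $\eta(T_f+T_g)-d^{0.51}$, and $0$ otherwise.

Until the first attack, the run is clean training. By Section E, the margin at $x+\delta_0$ is then below $-1$ with probability $1-o(1)$. At most $2d^{0.51}/\eta$ steps remain. By (F.2), with $\|\delta_0\|\le b$ in place of $\bar\tau$, each neuron moves by $\tilde O(d^{0.51}/(db))$.

The same calculation on the population shows that moving one neuron by $\Delta$ changes $f(w;x+\delta_0)$ by $\tilde O(\|\Delta\|/(db))$ in $L^1$. The total change is $\tilde O(md^{0.51}/(db)^2)=o(1)$. So the last iterate still errs on $x+\delta_0$ with probability $1-o(1)$. ∎

## H Probability Tools

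Besides the usual tail bounds, we use three classical inequalities.

- **Efron–Stein** [2]. If $X$ has independent coordinates and $X^{(j)}$ is $X$ with coordinate $j$ resampled, then $\operatorname{Var}F(X)\le\frac12\sum_j\mathbb E(F(X)-F(X^{(j)}))^2$.
- **Kolmogorov–Rogozin** [8]. Let $Q(X;t)=\sup_a\Pr[a\le X\le a+t]$. For independent $X_j$ and $t\ge l>0$,
$$Q\Big(\sum_jX_j;t\Big)\le O(t/l)\cdot\Big(\sum_j(1-Q(X_j;l))\Big)^{-1/2}.$$
- **Gaussian concentration** [2], used only in Section G. An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $Lt$ with probability at most $2e^{-t^2/2}$.

**Lemma H.1** (small balls). *For nonempty $\Lambda\subseteq[d]$, let $S_\Lambda=\sum_{j\in\Lambda}w_j^\star z_j$.*

(a) *If $t=\Omega(k^{-1/2})$, then $\sup_a\Pr[|S_\Lambda-a|\le t]=O(t\sqrt{d/|\Lambda|})$.*

(b) *If $0<t\le1$, then $\Pr[|S_\Lambda|<t]=\Omega(t)$.*

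*Proof.* For (a), apply Kolmogorov–Rogozin with $l$ a small multiple of $k^{-1/2}$. Then $1-Q(w_j^\star z_j;l)=\Omega(k/d)$.

For (b), let $\chi$ be the characteristic function of $S_\Lambda$. It is nonnegative, because each $z_j$ is symmetric and vanishes with probability at least $1/2$. Since $\mathbb ES_\Lambda^2=O(1)$, we have $\chi\ge1/2$ on a fixed interval around zero. By Fourier inversion,
$$\Pr[|S_\Lambda|<t]\ge\mathbb E\Big(1-\frac{|S_\Lambda|}t\Big)_+=\frac t{2\pi}\int\Big(\frac{\sin(tu/2)}{tu/2}\Big)^2\chi(u)\,du=\Omega(t).\qquad∎$$
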